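# How Much Warm-up Does Gradient Descent Need to Fit High-dimensional ReLU Regression from a Random Initialization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Wang, Tao and Muthukumar (2026) characterized the limit of gradient descent (GD) for ReLU regression on $n$ examples in dimension $d\gtrsim n^2$. Their initialization is computed from the data so that every example starts out active. We determine how far this assumption can be relaxed for Gaussian features. Let $n_-$ be the number of negative labels, and let $R$ be the factor by which the step size may grow. From any nonzero data-independent initialization, and with any adaptive step sizes of at most $1/d$, a single ReLU neuron never activates a fraction
$$\exp\Big(-O\big(1+\tfrac{n_-}{n}\min\{\log\log R,\ n_-\}\big)\Big)$$
of the positively labeled examples. Global convergence therefore requires $n_-\gtrsim\sqrt{n\log n}$ and $\log\log R\gtrsim (n/n_-)\log n$. A deterministic, nondecreasing schedule attains both thresholds up to constants (for $d\le e^n$). Thus the neuron can fit all its positive labels only when the data contain enough negative labels, which it cannot fit. For balanced labels, the same schedule makes a two-neuron network interpolate after a warm-up of polynomially many steps.

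## 1 Introduction

A description of the implicit bias of GD says which global minimum is reached. For ReLU regression, one must first show that a global minimum is reached at all. An example with a negative pre-activation contributes nothing to the gradient, so it may be ignored forever.

Existing analyses remove this obstacle at initialization. Dana et al. (2025) use about $\log n$ random neurons, so that each example starts out active on a neuron of the right sign. Lai et al. (2026) use one or two neurons and start from $X^\top(XX^\top)^{-1}\epsilon$, where $X$ is the data matrix and $\epsilon$ has small positive entries. They prove global convergence and bound the distance to the minimum-norm solution. They support their choice with simulations and a counterexample for $n=2$, and leave more realistic initializations open.

On exactly orthogonal data, the pre-activation of an inactive example never changes. On high-dimensional random data it changes slightly with every update, and from a small initialization this can flip its sign. We ask whether some choice of initialization scale and step sizes can use this effect to activate every example.

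**Our contributions:** We answer this question with matching bounds.

1. *A lower bound for all schedules (Theorem 1).* With non-increasing step sizes, a single neuron misses a constant fraction of the positive examples at every initialization scale. With polynomial growth of the step size, it misses $n/\mathrm{polylog}(n)$ of them. If $n_-\le c\sqrt{n\log n}$, no schedule with steps at most $1/d$ succeeds.
2. *A matching construction (Theorem 2 and Corollary 1).* If $n_-\ge C\sqrt{n\log n}$, an explicit nondecreasing schedule reaches a global minimum from a sufficiently small data-independent initialization. The limit satisfies the upper bound of Lai et al. on the distance to the minimum-norm solution. For balanced labels, the necessary and sufficient number of doublings of the step size is $n^{\Theta(1)}$.
3. *Two neurons suffice (Theorem 3).* For balanced labels, the same schedule makes the two-neuron model interpolate.

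**Our techniques in a nutshell:** An example is never activated exactly when it lies in the polar cone of the trajectory. Although the trajectory depends on the data, the number of such examples is governed by the Gaussian measure of this cone (Lemma 1). For the lower bound, monotonicity of the dual variables limits the directions explored during each doubling of the step size. For the construction, we show that negatively labeled examples bounce off their activation boundaries almost periodically, each at its own frequency (Lemma 2). Raising the step size at different moments catches different subsets of them while active. This sends the iterate in many well-separated directions.

### 1.1 Related Work

Table 1 lists the closest results. We use the primal-dual variables of Lai et al. (2026). We also use their observation, which builds on Dana et al. (2025), that an active example of the right sign stays active. For orthogonal inputs, Boursier et al. (2022) and Town et al. (2026) describe the implicit bias of wider networks, and Dana et al. show that logarithmic width is necessary under random initialization. Theorem 3 shows that this necessity does not extend to Gaussian inputs when the step size may vary. Vardi and Shamir (2021) study the implicit bias of one neuron, assuming that it reaches zero loss.

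Safran and Shamir (2016) and Yehudai and Shamir (2020) construct data on which a randomly initialized neuron fails. Theorem 1 concerns typical data, on which inactive examples do get reactivated. Lee et al. (2022) study activation and reactivation under gradient flow for nonnegative inputs and positive labels.

Step sizes are known to help avoid local minima in other models (Liu et al., 2019; Mohtashami et al., 2022), and warm-up can accelerate convergence (Alimisis et al., 2025). We know of no earlier result in which unfittable labels are necessary for global convergence.

| Work | Neurons | Initialization | Step sizes | Outcome for $d\gtrsim n^2$ |
|---|---|---|---|---|
| Dana et al. (2025) | $\gtrsim\log n$ | random | flow, both layers | global minimum |
| Lai et al. (2026) | 1 or 2 | data-dependent | constant | global minimum |
| Lai et al. (2026), App. B.4 | 1 | one example inactive | constant | failure for $n=2$ |
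| Theorem 1 | 1 | data-independent, any scale | any, adaptive, $\le 1/d$ | failure below either threshold |
| Theorems 2 and 3 | 1 or 2 | data-independent, small | nondecreasing | global minimum |

*Table 1: Global convergence results for high-dimensional ReLU regression.*

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma(z)=\max\{z,0\}$, applied entrywise. The diagonal matrix $D(z)$ has entries $\mathbf 1\{z_i>0\}$. The vector $v^B$ agrees with $v$ on the index set $B$ and vanishes elsewhere. Positive constants $c,C$ may change between occurrences and depend only on the parameters $Y,\nu$ below. We take $C_0$ sufficiently large in terms of $Y,\nu$, and then $n$ sufficiently large.

## 2 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$ be the labels. The sets $P$ and $N$ index the positive and negative labels and have sizes $n_+$ and $n_-$. Subscripts $+$ and $-$ denote the corresponding blocks.

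**Assumption 1 (Bounded labels).** The labels are fixed, $1\le|y_i|\le Y$ for all $i$, and $n_+\ge\nu n$ for a constant $\nu>0$.

**Assumption 2 (High-dimensional features).** The $x_i$ are independent $\mathcal N(0,I_d)$ vectors, and $d\ge C_0n^2$.

These are instances of the assumptions of Lai et al., with the lower bound on the labels scaled to one.

**Gradient Descent and Primal-dual Variables.** The single ReLU model has risk $\mathcal R(w)=\frac12\|\sigma(Xw)-y\|^2$. Its global minimizers form the convex set $\{w:X_+w=y_+,\ X_-w\le0\}$, whose minimum-norm element is $w^\star$. We write the step size as $\gamma_t/d$, so that
$$w^{(t+1)}=w^{(t)}+\frac{\gamma_t}{d}X^\top D_t\,(y-Xw^{(t)}),\qquad D_t=D(Xw^{(t)}).\tag{1}$$
Put $K=XX^\top/d=I+E$, $b=Xw^{(0)}$ and $\delta=\|w^{(0)}\|$. Then $w^{(t)}=w^{(0)}+X^\top\alpha^{(t)}/d$, where
$$\beta^{(t)}:=Xw^{(t)}=b+K\alpha^{(t)},\qquad \alpha^{(t+1)}=\alpha^{(t)}+\gamma_tD_t(y-\beta^{(t)}),\qquad\alpha^{(0)}=0.\tag{2}$$
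We also set $\varepsilon=\sqrt{n/d}$ and $\rho=5/\sqrt{C_0}$, so that $5\varepsilon\sqrt n\le\rho$.

**Assumption 3 (Data-independent start).** The initialization $w^{(0)}\neq0$ is independent of $X$. Each $\gamma_t\in(0,1]$ is a measurable function of the iterates, risks and gradients up to time $t$, and of a random seed. The pair consisting of $w^{(0)}$ and the seed is independent of $X$.

We exclude $w^{(0)}=0$ because (1) does not move from there. Adopting the convention $\sigma'(0)>0$ at the origin would amount to assuming an all-active start.

**Range of a Run.** A run has *range* $R\in[16,\infty]$ if almost surely
$$\sup_t\gamma_t\le R\max\{\gamma_0,\delta\}.$$
Every non-increasing schedule has range $16$. So does every schedule started from $\delta\ge1/16$.

**Unseen Examples.** We track
$$U_t=\{i\in P:\ x_i^\top w^{(s)}\le0\text{ for all }s\le t\},\qquad S_t=P\setminus U_t .$$

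## 3 Single ReLU Models ($m=1$) from a Data-independent Initialization

### 3.1 A Lower Bound for All Step-size Schedules

**Theorem 1.** *Under Assumptions 1–3, consider a run of range $R$. Put*
$$\Lambda=\frac{n_-}{n}\min\{\log\log R,\ n_-\},\qquad n_{\rm miss}=c\,n\,e^{-C\Lambda}.$$
*With probability at least $1-Ce^{-n_{\rm miss}}$, the following hold for all $t\ge 0$:*
$$|U_t|\ge n_{\rm miss},\qquad \mathcal R(w^{(t)})-\min\mathcal R\ge \frac{n_{\rm miss}}2,\qquad\|w^{(t)}-w^\star\|^2\ge\frac{n_{\rm miss}}{2d}.$$

The proof is in Appendix B.1. The bound is uniform in the dimension, the initialization scale and the running time.

### 3.2 A Matching Warm-up Schedule

**Theorem 2.** *Under Assumptions 1 and 2, let $C\log n\le\Gamma\le cn_-$. There are integers $1\le\lambda_0\le\dots\le\lambda_{T-1}\le R_\Gamma$, determined by $(n_+,n_-,d,Y,\nu,\Gamma)$, with*
$$\log R_\Gamma\le e^{2\Gamma}\log d,\qquad T\le\sqrt d\;e^{C\Gamma n/n_-},$$
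*and with the following property. Fix $\gamma\in(0,1]$ and $0<\delta\le\gamma/R_\Gamma$. Start from any $w^{(0)}$ of norm $\delta$ that is independent of $X$, and use*
$$\gamma_t=\delta\lambda_t\quad(t<T),\qquad\gamma_t=\gamma\quad(t\ge T).\tag{3}$$
*Then:*

*(a) $\mathbb E|U_T|\le ne^{-c\Gamma n_-/n}+C/n$.*

*(b) With probability at least $1-ne^{-c\Gamma n_-/n}-C/n$, GD converges to a global minimizer, and*
$$\|w^{(\infty)}-w^\star\|\le C\Big(\gamma\sqrt{n_-/d}+n/d\Big).$$

The proof is in Appendix B.2. Suppose $d\le e^n$ and $\min\{\log\log R,n_-\}\ge C\log n$. Then part (a) matches the exponent of Theorem 1 up to a constant factor.

For constant $\gamma$, part (b) recovers the order $\sqrt{n_-/d}$ of Lai et al. (2026, Theorem 2) without their initialization. A smaller final step size, which their theorem excludes, gives a smaller bound.

**Corollary 1.** *Under Assumptions 1 and 2:*

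*(i) Suppose a run satisfies Assumption 3 and has range $R$. If $n_-\le c\sqrt{n\log n}$ or $\log\log R\le c(n/n_-)\log n$, then with probability at least $1-Ce^{-\sqrt n}$, at least $\sqrt n$ positive examples are never activated.*

*(ii) Suppose $n_-\ge C\sqrt{n\log n}$ and $C(n/n_-)\log n+\log\log d\le\log\log R<\infty$. Then there is a deterministic nondecreasing schedule of range $R$ under which GD, from any data-independent initialization of norm $1/R$, converges to a global minimizer with probability at least $1-C/n$.*

*Proof.* In (i), $\Lambda$ is at most a small multiple of $\log n$, so $n_{\rm miss}\ge\sqrt n$. In (ii), apply Theorem 2 with $\gamma=1$ and with $\Gamma$ a large multiple of $(n/n_-)\log n$. The condition on $n_-$ gives $\Gamma\le cn_-$. ∎

**Remark 1.** For $n_-\asymp n$, the warm-up takes $\sqrt d\,n^{O(1)}$ steps but starts at an exponentially small scale. By part (i), this is unavoidable: both $\delta$ and $\gamma_0$ must be at most $\exp(-n^c)$.

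## 4 Two ReLU Models ($m=2$) from a Data-independent Initialization

The two-neuron model of Lai et al. is $h(x)=\sigma(w_\oplus^\top x)-\sigma(w_\ominus^\top x)$. Let $h^{(t)}\in\mathbb R^n$ be its vector of predictions at time $t$. The neuron with sign $s\in\{\pm1\}$ is updated by
$$w_s^{(t+1)}=w_s^{(t)}+s\,\frac{\gamma_t}{d}X^\top D(Xw_s^{(t)})(y-h^{(t)}).$$
Here each class supplies the unfittable labels for one of the neurons.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n_-\ge\nu n$. Use schedule (3) with $\Gamma=C\log n$, $\gamma\le1/2$ and $0<\delta\le\gamma/R_\Gamma$. Initialize both neurons with norm $\delta$, independently of $X$. With probability at least $1-C/n$,*
$$\|y-h^{(t)}\|_\infty\le2Y(1-\gamma/2)^{t-T}\qquad\text{for all }t\ge T,$$
*where $T\le\sqrt d\,n^C$. The weights then converge to an interpolator within distance $C\sqrt{n/d}$ of every minimum-norm interpolator.*

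The proof is in Appendix C.

## 5 Main Proof Ideas

Define the polar cone of the trajectory and its Gaussian measure by
$$\mathcal C_t=\{x:\ x^\top w^{(s)}\le0\text{ for all }s\le t\},\qquad q_t=\Pr_{g\sim\mathcal N(0,I_d)}(g\in\mathcal C_t).$$
Let $\mathcal F_t$ be generated by $w^{(0)}$, the seed, $X_-$, the sets $U_0,\dots,U_t$, and the features $x_i$ with $i\in S_t$. Unseen examples contribute nothing to the gradient and a known constant to the risk. Hence $w^{(t+1)}$ is $\mathcal F_t$-measurable.

**Lemma 1.** *Consider any sequence in which $w^{(0)}$ is independent of $X$ and $w^{(t+1)}$ is $\mathcal F_t$-measurable. Let $q\in(0,1)$.*

*(a) Given $\mathcal F_t$, the features $x_i$, $i\in U_t$, are independent standard Gaussians conditioned on $\mathcal C_t$.*

*(b) $\Pr(\inf_tq_t\ge q\text{ and }\inf_t|U_t|\le n_+q/2)\le e^{-n_+q/7}$.*

*(c) $\mathbb E\big[|U_t|\,\mathbf 1\{q_t\le q\}\big]\le n_+q$.*

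The lemma is analogous to the identity of Efron (1965) for random convex hulls. Its proof uses a martingale of the kind familiar from chain-binomial epidemics (Picard and Lefèvre, 1990).

During our warm-up the predictions are tiny. We therefore study the process in which the residual is replaced by $y$:
$$\tilde w^{(t+1)}=\tilde w^{(t)}+\frac{\lambda_t}{d}X^\top D(X\tilde w^{(t)})\,y,\qquad\tilde w^{(0)}=w^{(0)}/\delta.\tag{4}$$
An active set $S\subseteq P$ moves the pre-activations of the negative examples at the rate
$$f(S)=X_-X^\top y^S/d .$$
When $\|E_{--}\|<1$, the contraction principle gives a unique solution $z=z(S)$ of
$$z+E_{--}\,\sigma(z)=f(S).\tag{5}$$
Let $\phi_j(\tau)\in[0,|y_j|)$ be the residue of $-\tau z_j$ modulo $|y_j|$.

**Lemma 2.** *Let $\|E\|\le5\varepsilon$. Take $\tau$ steps of (4) with a common multiplier $H$, starting from a point with $\|X_-\tilde w\|_\infty\le\rho YH$. Suppose the set of active positive examples equals $S$ throughout, and let $\psi=X_-\tilde w/H$ at the end. If $j\in N$ satisfies $\operatorname{dist}(\tau z_j,y_j\mathbb Z)>5\rho Y$, then $\psi_j\le0$. If in addition $z_j\ge0$, then*
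$$|\psi_j+\phi_j(\tau)|\le3\rho Y.$$

The proof adapts the contraction idea behind the reflection map of Harrison and Reiman (1981). Both lemmas are proved in Appendix A.

**Proof Sketch of Theorem 1:** We bound the inner product of a fresh Gaussian vector with the whole trajectory. The active sets of positive examples are nested, so they contribute no more than one Brownian maximum. The dual variables of the negative examples are monotone, and they contribute one Brownian maximum per doubling of the step size. Shifting the Gaussian by $O(\sqrt{1+\Lambda})$ then moves it into the polar cone. This gives $q_t\ge ce^{-C\Lambda}$, and Lemma 1(b) applies.

**Proof Sketch of Theorem 2:** A round waits for $\tau$ steps and then takes one step about $1/\varepsilon$ times larger. By Lemma 2, this activates a set $A\subseteq N$ that is essentially determined by the phases $\phi_j(\tau)$. A far larger step then aligns the iterate with $X^\top y^{S\cup A}$. Varying $\tau$ produces $e^{c\Gamma}$ well-separated sets $A$, so Sudakov's inequality gives $q_T\le e^{-c\Gamma n_-/n}$.

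The main difficulty is that $S$ depends on the data. Lemma 5 shows that it still pushes many negative examples toward activation. Lemma 6 excludes resonances between their frequencies for all large $S$ at once.

## 6 Discussion

For a single neuron, the all-active initialization of Lai et al. can be replaced by a data-independent one. The cost is a supply of about $\sqrt{n\log n}$ negative labels and a warm-up of at least exponential range.

Our lower bound does not cover two neurons, because an example unseen by one neuron can influence it through the other. It also does not cover step sizes above $1/d$. We leave open the sharp constants, anisotropic features, and whether a plain geometric warm-up succeeds.

# Appendix

## A Proofs of the Key Lemmas

### A.1 Gaussian Tools

We condition on $w^{(0)}$ throughout. With probability at least $1-2e^{-n/2}$, all singular values of $X$ lie within $2\sqrt n$ of $\sqrt d$ (Davidson and Szarek, 2001). Together with chi-square and binomial tail bounds, this shows that the event
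$$\mathcal E=\{\|E\|\le5\varepsilon,\quad\|b\|\le2\delta\sqrt n,\quad|S_0|\ge n_+/3\}$$
has probability at least $1-Ce^{-cn}$. Whenever $\|E\|\le5\varepsilon$, we have $I/2\preceq K\preceq2I$ and
$$\|Ev\|_\infty\le\|Ev\|\le5\varepsilon\|v\|\le\rho\|v\|_\infty\quad\text{for all }v.\tag{6}$$

Let $g$ be a standard Gaussian vector. Facts (G1)–(G3) are in Boucheron et al. (2013, Chapters 5 and 13).

- **(G1) Concentration.** If $V$ is a countable set of vectors of norm at most $B$, then each tail of $\sup_{v\in V}g^\top v$ at distance $x$ from its mean has probability at most $e^{-x^2/(2B^2)}$.
- **(G2) Sudakov.** If the points of a finite set $V$ are at mutual distance at least $a$, then $\mathbb E\max_{v\in V}g^\top v\ge ca\sqrt{\log|V|}$.
- **(G3) Sudakov–Fernique.** If the increment variances of one centered Gaussian process are at most those of another, then its expected supremum is at most that of the other.
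- **(G4) Shift.** If $\mathcal G=-\mathcal G$, then
$$\Pr(g\in\mathcal G-u)=e^{-\|u\|^2/2}\,\mathbb E[\cosh(g^\top u)\mathbf 1\{g\in\mathcal G\}]\ge e^{-\|u\|^2/2}\Pr(g\in\mathcal G).$$
- **(G5) Carbery and Wright (2001).** If $p$ is a polynomial of degree at most two with $\mathbb Ep(g)^2\ge1$, then $\Pr(|p(g)|\le\mu)\le C\sqrt\mu$.

**Lemma 3.** *Let $\xi$ be a centered Gaussian vector with covariance at most $2I$. Let $0\le v_1\le v_2\le\cdots$ entrywise, with all norms at most $B$. Then for $x\geq0$,*
$$\Pr\big(\sup_s|\xi^\top v_s|>(C+2x)B\big)\le e^{-x^2}.$$

*Proof.* Put $v_0=0$. For $s<t$ we have $v_s^\top(v_t-v_s)\ge0$, so
$$\mathbb E(\xi^\top(v_t-v_s))^2\le2\|v_t\|^2-2\|v_s\|^2.$$
Apply (G3) against Brownian motion at the times $2\|v_s\|^2$. By symmetry, this gives $\mathbb E\sup_s|\xi^\top v_s|\le CB$. Now apply (G1). ∎

### A.2 Proof of Lemma 1 (Unseen Examples and the Polar Cone)

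Start the induction at $t=-1$, with $U_{-1}=P$, $\mathcal C_{-1}=\mathbb R^d$ and $q_{-1}=1$. Suppose (a) holds at time $t$. The cone $\mathcal C_{t+1}$ is $\mathcal F_t$-measurable. Passing to $\mathcal F_{t+1}$ reveals, for each $i\in U_t$, whether $x_i\in\mathcal C_{t+1}$, and reveals $x_i$ only if it is not. This proves (a) at time $t+1$.

It also shows that, given $\mathcal F_t$,
$$|U_{t+1}|\sim\mathrm{Bin}(|U_t|,\ q_{t+1}/q_t).$$
If $q_t=0$, then $U_t$ is almost surely empty, and we set $0/0=0$. Hence $\mathbb E[|U_t|/q_t]\le n_+$, which gives (c).

The binomial generating function shows that
$$W_t=\Big(1-\frac q{2q_t}\Big)^{|U_t|}\mathbf 1\{q_t\ge q\}$$
is a supermartingale. Its initial value is $(1-q/2)^{n_+}\le e^{-n_+q/2}$. If $q_t\ge q$ and $|U_t|\le n_+q/2$, then $W_t\ge2^{-n_+q/2}$. By Markov's inequality, this has probability at most $(2/e)^{n_+q/2}\le e^{-n_+q/7}$. Letting $t\to\infty$ gives (b). ∎

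### A.3 Proof of Lemma 2 (Phases of the Negative Examples)

Let $\psi(u)=X_-\tilde w/H$ after $u$ steps. Let $a_j(u)$ be $|y_j|$ times the number of these steps in which $j$ was active, and set $\Delta(u)=a(u)-u\,\sigma(z)$. By (4) and (5),
$$\psi(u)=\psi(0)+uf(S)-K_{--}a(u)=uz-a(u)+\zeta(u),\qquad\zeta(u)=\psi(0)-E_{--}\Delta(u).\tag{7}$$
By (6), $\|f(S)\|_\infty\le\rho Y$, and so $\|z\|_\infty\le2\rho Y\le1$.

We show by induction on $u$ that
$$-5\rho Y\le\Delta_j(u)\le|y_j|+3\rho Y\quad\text{for all }j\in N.\tag{8}$$
This holds at $u=0$. If it holds at $u$, then $\|\Delta(u)\|_\infty\le2Y$ and $\|\zeta(u)\|_\infty\le3\rho Y$. There are three cases.

- If $j$ is active, (7) gives $\Delta_j(u)<3\rho Y$, and $\Delta_j$ increases by $|y_j|-\sigma(z_j)\in[0,|y_j|]$.
- If $j$ is inactive and $z_j>0$, (7) gives $\Delta_j(u)\ge-3\rho Y$, and $\Delta_j$ decreases by $z_j\le2\rho Y$.
- Otherwise $\Delta_j$ is unchanged.

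This proves (8).

Next, by (6), one step increases $\psi_j$ by at most $\rho Y$, and decreases it if $j$ is active. Thus $\psi_j(u)\le\rho Y$ for all $u$. If $\psi_j(\tau)>0$, then (7) places $\tau z_j$ within $4\rho Y$ of $y_j\mathbb Z$. This proves the first claim.

Finally, let $z_j\ge0$. Then $\Delta_j(\tau)\equiv-\tau z_j$ modulo $|y_j|$. The distance hypothesis and (8) force $\Delta_j(\tau)\in(0,|y_j|)$, so $\Delta_j(\tau)=\phi_j(\tau)$. Now (7) reads $\psi_j(\tau)=-\phi_j(\tau)+\zeta_j(\tau)$. ∎

### A.4 Deterministic Bounds on the Primal-dual Dynamics

For the dynamics (2), write
$$p_t=1-\prod_{s<t}(1-\gamma_s),\qquad\bar\gamma_t=\max_{s<t}\gamma_s\le p_t,\qquad a^{(t)}=-\alpha_-^{(t)},$$
with $p_0=\bar\gamma_0=0$.

**Lemma 4.** *Let $\|E\|\le5\varepsilon$ and $\gamma_t\in(0,1]$. For every initialization:*

*(a) $\|\alpha^{(t)}\|\le2p_t\|y-b\|$.*

*(b) The vectors $a^{(t)}$ are nonnegative and entrywise nondecreasing, and*
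$$\|a^{(t)}\|\le4\Big(\|b\|+\bar\gamma_t\|y_-\|+5\varepsilon\sum_{s<t}\|\alpha_+^{(s+1)}-\alpha_+^{(s)}\|\Big).$$

*If also $\|b\|\le2\sqrt n$, then:*

*(c) $\|y-\beta^{(t)}\|\le C\sqrt n$, $\ \|E\alpha^{(t)}\|\le1$, and $\|a^{(t)}\|\le2Yp_t\sqrt{n_-}+\|b\|$.*

*(d) Active positive examples stay active, and $\beta_i^{(t)}\ge p_t/2$ for $i\in S_0$. For $t\ge1$, the vector $\alpha_+^{(t)}/p_t$ is a convex combination of the vectors $\big(D_s(y-b-E\alpha^{(s)})\big)_+$, $s<t$.*

*Proof.* Unrolling (2) gives
$$\alpha_i^{(t)}=\sum_{s<t}\omega_{s,i}\,(y-b-E\alpha^{(s)})_i,\qquad\omega_{s,i}=\gamma_s(D_s)_{ii}\prod_{s<u<t}\big(1-\gamma_u(D_u)_{ii}\big).\tag{9}$$
The weights are nonnegative, and $\sum_s\omega_{s,i}\le p_t$. By (6),
$$\|\alpha^{(t)}\|\le p_t\big(\|y-b\|+\rho\max_{s<t}\|\alpha^{(s)}\|\big),$$
and (a) follows by induction.

For (b), the increment $e=a^{(s+1)}-a^{(s)}$ has $e_j=\gamma_s(|y_j|+\beta_j^{(s)})$ if $\beta_j^{(s)}>0$, and $e_j=0$ otherwise. So $e\ge0$, and $e_j-\beta_j^{(s)}\le\gamma_s|y_j|$ on the support of $e$. Let $\Phi(a)=\frac12a^\top K_{--}a$. Since $K_{--}a^{(s)}=b_-+E_{-+}\alpha_+^{(s)}-\beta_-^{(s)}$,
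$$\Phi(a^{(s+1)})-\Phi(a^{(s)})\le\langle K_{--}a^{(s)}+e,\ e\rangle\le\langle b_-+\gamma_s|y_-|+E_{-+}\alpha_+^{(s)},\ e\rangle .$$
Sum over $s<t$, and sum the last term by parts:
$$\tfrac14\|a^{(t)}\|^2\le(\|b\|+\bar\gamma_t\|y_-\|)\|a^{(t)}\|+\sum_{s<t}\big\langle E_{-+}(\alpha_+^{(s+1)}-\alpha_+^{(s)}),\ a^{(t)}-a^{(s+1)}\big\rangle .$$
Monotonicity gives $\|a^{(t)}-a^{(s+1)}\|\le\|a^{(t)}\|$, which proves (b).

The first two bounds in (c) follow from (a) and (6). The third follows from (9), which gives $|\alpha_j^{(t)}|\le p_t(Y+|b_j|+1)$.

For (d), we argue as in Lai et al. (2026, Lemma 5). By (c) and (6), $\|ED_t(y-\beta^{(t)})\|_\infty\le C\rho\le1/2$. An active $i\in P$ therefore satisfies
$$\beta_i^{(t+1)}\ge(1-\gamma_t)\beta_i^{(t)}+\gamma_t/2,$$
which gives the first two claims. It follows that $\omega_{s,i}=(D_s)_{ii}\,\gamma_s\prod_{s<u<t}(1-\gamma_u)$ for $i\in P$. The scalar factors $\gamma_s\prod_{s<u<t}(1-\gamma_u)$ sum to $p_t$, so (9) gives the last claim. ∎

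## B Proofs for the Single ReLU Model

### B.1 Proof of Theorem 1 (Lower Bound)

We show that on $\mathcal E$,
$$\inf_tq_t\ge ce^{-C\Lambda}.\tag{10}$$
Lemma 1(b) then gives the bound on $|U_t|$. Each $i\in U_t$ adds at least $1/2$ to the excess risk and has $|x_i^\top(w^{(t)}-w^\star)|\ge1$. Since $\|X\|^2\le2d$, the other two bounds follow.

Fix the data and the trajectory. All probabilities below are over a fresh $g\sim\mathcal N(0,I_d)$. With $\xi=Xg/\sqrt d\sim\mathcal N(0,K)$,
$$g^\top w^{(t)}=g^\top w^{(0)}+\xi^\top\alpha^{(t)}/\sqrt d .$$

**Step 1: Large initialization.** Suppose $\delta\ge1$. With probability at least $1/10$, we have both $g^\top w^{(0)}\le-\delta$ and $\|\xi\|\le6\sqrt n$. Lemma 4(a) then gives $|\xi^\top\alpha^{(t)}|/\sqrt d\le C\delta n/\sqrt d\le\delta$, so $q_t\ge1/10$.

From now on $\delta<1$, so all of Lemma 4 applies. Each of the finitely many events used in Steps 2 and 3 has probability at least $0.99$.

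**Step 2: Positive examples.** We may assume $\|\xi\|\le C\sqrt n$. The sets $S_s$ are nested, so by Lemma 3 we may also assume $\sup_s|\xi^\top y^{S_s}|\le C\sqrt n$. Lemma 4(c) and (d) give
$$|\xi_+^\top\alpha_+^{(t)}|\le p_t\big(C\sqrt n+\|\xi\|(\|b\|+1)\big)\le C(p_t\sqrt n+\delta n).\tag{11}$$

**Step 3: Negative examples.** We may assume $\|\xi_-\|\le C\sqrt{n_-}$. Lemma 4(c) gives a first bound,
$$|\xi_-^\top a^{(t)}|\le C(p_tn_-+\delta n).\tag{12}$$

For a second bound, put $m_t=\bar\gamma_t$ if $p_t\le1/2$, and $m_t=1$ otherwise. In both cases $m_t\le2p_t$. We claim that
$$\|a^{(t)}\|\le C\big(m_t\sqrt{n_-}+\delta\sqrt n+p_t\big).$$
For $p_t>1/2$, this is Lemma 4(c). For $p_t\le1/2$, we have $\sum_{s<t}\gamma_s\le-\log(1-p_t)\le2p_t$. The sum in Lemma 4(b) is then at most $Cp_t\sqrt n$, and the claim follows from $\varepsilon\sqrt n\le1$.

At times with $m_t\sqrt{n_-}\le\delta\sqrt n+p_t$, Cauchy–Schwarz gives $|\xi_-^\top a^{(t)}|\le C(p_t\sqrt n+\delta n)$.

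At all other times, $\|a^{(t)}\|\le Cm_t\sqrt{n_-}$ and $m_t\ge m_*:=\max\{\gamma_0,\delta\}$. By the range condition, $m_t\in[m_*,Rm_*]\cup\{1\}$. Group these times by the value of $\lceil\log_2m_t\rceil$. For finite $R$ there are at most $L=\log_2R+3$ groups. Apply Lemma 3 to each group with $x^2=\log(100L)$. At all these times we obtain
$$|\xi_-^\top a^{(t)}|\le Cp_t\sqrt{n_-\log\log R}.$$

Taking the better of this second bound and (12), we have for all $t$
$$|\xi_-^\top a^{(t)}|\le C\big(p_t\sqrt{n(1+\Lambda)}+\delta n\big).\tag{13}$$

**Step 4: Shifting into the cone.** We have $n\le\sqrt d$ and $\Pr(|g^\top w^{(0)}|\le3\delta)\ge0.99$. By (11) and (13), the symmetric set
$$\mathcal G=\big\{g:\ |g^\top w^{(t)}|\le C\sqrt{1+\Lambda}\,(\delta+p_t\varepsilon)\text{ for all }t\big\}$$
has measure at least $1/2$.

Let $u=w^{(0)}/\delta+\sum_{i\in S_0}x_i/\sqrt{nd}$, so that $\|u\|\le3$. Lemma 4(a) and (d) give
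$$u^\top w^{(t)}=\delta+\frac{b^\top\alpha^{(t)}}{\delta d}+\frac{\sum_{i\in S_0}\beta_i^{(t)}}{\sqrt{nd}}\ge\delta-Cp_t\varepsilon^2+\frac\nu6p_t\varepsilon\ge c(\delta+p_t\varepsilon).$$
Hence $\mathcal G-C\sqrt{1+\Lambda}\,u\subseteq\mathcal C_t$ for all $t$, and (G4) proves (10). ∎

### B.2 Proof of Theorem 2 (Warm-up Construction)

In Steps 1–4, the symbols $U_t,S_t,\mathcal C_t,q_t,\mathcal F_t$ refer to the process (4). We write $\tilde b=b/\delta$ and $\tilde D_t=D(X\tilde w^{(t)})$. On $\mathcal E$, (6) gives $\|K\tilde D_ty\|_\infty\le2Y$, and $(K\tilde D_ty)_i\ge1/2$ for every active $i\in P$. So $S_t$ is exactly the set of active positive examples.

#### Step 1: Many negative examples are pushed toward activation

**Lemma 5.** *There is $\kappa=\kappa(Y,\nu)\in(0,1)$ with the following property. Let $n_-\ge C\log n$, and fix any deterministic positive multipliers and any time $t$. With probability at least $1-Cn^{-3}$, at least $\kappa n_-$ entries of $f(S_t)$ lie in $[\varepsilon,\varepsilon/\kappa]$.*

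*Proof.* We first show that for each $\mathcal F_t$-measurable $v\in\mathbb R^N$,
$$\langle v,f(U_t)\rangle\le C_1\varepsilon\big(\|v\|_1+\sqrt{\log n}\,\|v\|\big)\tag{14}$$
holds on $\mathcal E$ outside an event of probability $n^{-4}$.

Define the $\mathcal F_t$-measurable vector
$$u=X_-^\top v+\|v\|_1u_0,\qquad u_0=\frac{18Y}{\nu n}\sum_{i\in S_0}x_i+2\sqrt n\,\tilde w^{(0)}.$$
On $\mathcal E$ we have $u^\top\tilde w^{(0)}\ge0$, because $\|\tilde b\|_\infty\le2\sqrt n$. Also, for every $s$,
$$u^\top X^\top\tilde D_sy/d\ge\|v\|_1\big(-2Y+3Y-4Yn^{3/2}/d\big)\ge0 .$$
Thus $\mathcal E$ is contained in the $\mathcal F_t$-measurable event that $u^\top\tilde w^{(s)}\ge0$ for all $s\le t$.

On this event, $\mathcal C_t$ is closed under adding negative multiples of $u$. Take $i\in U_t$, and condition on $\mathcal F_t$ and on the part of $x_i$ orthogonal to $u$. By Lemma 1(a), $u^\top x_i$ is then an $\mathcal N(0,\|u\|^2)$ variable, possibly truncated from above. Hence $\mathbb E[e^{\theta u^\top x_i}\mid\mathcal F_t]\le e^{\theta^2\|u\|^2/2}$ for $\theta\ge0$. Conditional independence and a Chernoff bound give
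$$\sum_{i\in U_t}y_i\,u^\top x_i\le Y\|u\|\sqrt{8n\log n}$$
except with probability $n^{-4}$.

On $\mathcal E$ we have $\|u\|\le C\sqrt d\,\|v\|$. Since $S_0$ and $U_t$ are disjoint, we also have
$$\Big|\sum_{i\in U_t}y_i\,u_0^\top x_i\Big|\le Cd\|E\|+Cn^{3/2}\le Cd\varepsilon.$$
Combining these bounds and dividing by $d$ proves (14).

Given $X_+$, each of $f(S_0)$ and $f(P)$ has independent centered Gaussian entries. On $\mathcal E$, their variances lie in $[\nu\varepsilon^2/6,\,2Y^2\varepsilon^2]$. Let
$$G_0=\{j\in N:f_j(S_0)\ge(4C_1+2)\varepsilon\}.$$
Except with probability $Ce^{-cn_-}\le n^{-3}$, we have $|G_0|\ge cn_-\ge\log n$ and $\|f(P)\|\le C\varepsilon\sqrt{n_-}$.

Write $f=f(S_t)=f(S_0)+f(U_0)-f(U_t)$. Apply (14) with $v=-\mathbf 1^{G_0}$ at time $0$, and with $v=\mathbf 1^{G_0}$ at time $t$. This gives
$$\sum_{j\in G_0}f_j\ge2\varepsilon|G_0|.$$
Next write $f=f(P)-f(U_t)$, and apply (14) with $v=-f$. This gives $\|f\|^2\le C\varepsilon\sqrt{n_-}\,\|f\|$, so $\|f\|\le C\varepsilon\sqrt{n_-}$.

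The entries of $f$ that are at least $\varepsilon$ have sum at least $\varepsilon|G_0|$. By Cauchy–Schwarz, there are at least $cn_-$ of them. At most $C\kappa^2n_-$ entries exceed $\varepsilon/\kappa$. A sufficiently small $\kappa$ completes the proof. ∎

#### Step 2: The schedule

Fix the constants
$$J=\lceil1600Y/\kappa^2\rceil,\qquad\vartheta=\frac{\kappa}{408J^6Y^2},$$
and take $C_0$ so large that $5\rho Y\le\vartheta/100$. Define
$$M=\lceil e^\Gamma\rceil,\qquad k=\Big\lceil\frac{6n}{\vartheta\min\{n_+,n_-\}}\Big\rceil,\qquad\tau_r=\lceil1/\varepsilon\rceil(n^2M)^r,$$
$$\ell_i=\Big\lceil\frac i{J\varepsilon}\Big\rceil,\qquad Q=4nM\tau_k .$$
The condition $C\log n\le\Gamma\le cn_-$ ensures that $2M\le2^{\vartheta n_-}$ and that Lemma 5 applies.

A *round* of type $(r,m,i)\in[k]\times[M]\times[J^2]$ with base $H$ consists of $m\tau_r$ steps with multiplier $H$, followed by one step with multiplier $\ell_iH$. A *sweep* contains one round of each type. The warm-up consists of $n$ sweeps, in which successive rounds have bases $Q,Q^2,Q^3,\dots$. It ends with one closing step whose multiplier is the next power of $Q$.

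Since $\ell_i\le M\tau_k$, the multipliers are nondecreasing. Those preceding a round of base $H$ sum to at most $H/n$. Also $H\ge Q\ge4\sqrt{nd}$. So on $\mathcal E$, at the start of that round,
$$\|X\tilde w\|_\infty\le2\sqrt n+2YH/n\le\rho YH,\qquad\|\tilde w\|\le1+\sqrt{2/(nd)}\,YH\le H/\sqrt d.\tag{15}$$
The same holds before the closing step, with $H$ its multiplier.

Let $\Sigma$ be the sum of all multipliers, and put $R_\Gamma=(\Sigma+1)^{5n}$. There are $nkMJ^2$ rounds, each with at most $M\tau_k+1$ steps, and $k\le Cn/n_-$. Therefore
$$T\le\sqrt d\,e^{C\Gamma n/n_-},\qquad\log R_\Gamma\le Cn^4\Gamma e^\Gamma\log d\le e^{2\Gamma}\log d .$$

#### Step 3: Excluding resonances

Call a positive integer $\tau$ *resonant* for $S$ if, for some integer $p\in[\vartheta n_-,n_-]$, at least $p$ indices $j\in N$ satisfy
$$\operatorname{dist}(\tau z_j(S),\,y_j\mathbb Z)\le\frac p{100\,n_-}.$$

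**Lemma 6.** *On $\mathcal E$, outside an event of probability $4^{-n}$, the following holds. For every $S\subseteq P$ with $|S|\ge n_+/3$, there is $r\in[k]$ such that none of $\tau_r,2\tau_r,\dots,M\tau_r$ is resonant for $S$.*

*Proof.* Fix $S$, and condition on a value of $X_-$ with $\|E_{--}\|\le5\varepsilon$. Then $f(S)\sim\mathcal N(0,\varsigma^2K_{--})$, where $\varsigma^2=\|y^S\|^2/d\ge\nu\varepsilon^2/3$.

The map $z\mapsto f$ in (5) is a piecewise linear bijection. Its Jacobian is at most $2^{n_-}$, and it satisfies $\|f\|\ge\|z\|/2$. Since $I/2\preceq K_{--}\preceq2I$, the density of $z$ is at most $8^{n_-}$ times the density of $\mathcal N(0,8\varsigma^2I)$.

For each $r\in[k]$, fix $m_r\in[M]$ and an admissible integer $p_r$. Put $t_r=m_r\tau_r$ and $\chi_r=p_r/(100n_-)\ge n^{-2}$. For a fixed $j$, consider
$$I_r=\{x\in\mathbb R:\operatorname{dist}(t_rx,y_j\mathbb Z)\le\chi_r\}.$$
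This set consists of intervals of length $2\chi_r/t_r$, whose centers are at least $1/t_r$ apart. An interval of length $l\ge1/t_r$ meets at most $4lt_r$ of them, and these have total length at most $8\chi_rl$. Moreover, $2\chi_r/t_r\ge1/t_{r'}$ whenever $r'>r$, so this estimate can be iterated over increasing $r$.

Since $\varsigma\ge1/\tau_1$, it follows that for every $B\subseteq[k]$, the set $\bigcap_{r\in B}I_r$ occupies at most a fraction $\prod_{r\in B}8\chi_r$ of any interval of length $\varsigma$. Partition the line into such intervals, and bound the Gaussian density by its maximum on each. For $Z\sim\mathcal N(0,8\varsigma^2)$, this gives
$$\Pr\Big(Z\in\bigcap_{r\in B}I_r\Big)\le2\prod_{r\in B}8\chi_r .$$

Now multiply over $j$, and sum over the choices of $p_r$ indices for each $r$. The probability that every $t_r$ is resonant with parameter $p_r$ is at most
$$16^{n_-}\prod_r\binom{n_-}{p_r}\Big(\frac{8p_r}{100n_-}\Big)^{p_r}\le16^{n_-}\prod_r4^{-p_r}.$$
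Summing over $(p_r)$, $(m_r)$ and $S$ gives at most
$$2^{n_+}16^{n_-}\big(2M\,4^{-\vartheta n_-}\big)^k\le2^{4n}\,2^{-\vartheta n_-k}\le4^{-n}.\qquad∎$$

#### Step 4: The polar cone becomes small

**Lemma 7.** *With probability at least $1-Cn^{-2}$, we have $q_T\le e^{-c\Gamma n_-/n}$.*

*Proof.* Assume $\mathcal E$, the conclusion of Lemma 6, and the conclusion of Lemma 5 at the start of each of the $n$ sweeps. The nested sets $S_t$ change fewer than $n$ times. Hence $S_t$ equals a fixed set $S$ throughout some sweep, and we work within that sweep.

Write $f=f(S)$ and $z=z(S)$, and take $r$ from Lemma 6. Let $G=\{j:f_j\in[\varepsilon,\varepsilon/\kappa]\}$, so that $|G|\ge\kappa n_-$. By (5) and (6),
$$\|z-f\|\le10\varepsilon\|f\|\le10\varepsilon\rho Y<\varepsilon.$$
Thus $z_j>0$ on $G$.

*The end of a round.* Consider the round of type $(r,m,i)$. Since $m\tau_r$ is not resonant, at most $\vartheta n_-$ indices have $\operatorname{dist}(m\tau_rz_j,y_j\mathbb Z)\le5\rho Y$. By (15) and Lemma 2, these include the set $B$ of negative examples that are active just before the last step of the round.

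For $j\in N\setminus B$, the last step adds $\ell_if_j+\ell_i(Ey^B)_j$ to $\psi_j$. Since $\ell_i\varepsilon\le2J$, we have $\|\ell_iEy^B\|\le10JY\sqrt{\vartheta n_-}$. So at most $100J^4Y^2\vartheta n_-$ entries of this vector exceed $1/J$ in absolute value.

The error $3\rho Y$ in Lemma 2 is at most $1/J$. For $j\in G$, so is the error from rounding $\ell_i$. Thus, outside an exceptional set of size at most $101J^4Y^2\vartheta n_-$, every $j\in G$ ends the round with
$$\Big|\frac{x_j^\top\tilde w}{H}-\Big(\frac{if_j}{J\varepsilon}-\phi_j(m\tau_r)\Big)\Big|\le\frac3J .\tag{16}$$
Let $A_{m,i}$ be the set of negative examples that are active at the end of this round.

*Different waiting times give different sets.* Suppose that $m\ne m'$ and $|A_{m,i}\triangle A_{m',i}|\le2\vartheta n_-$ for all $i$. Remove from $G$ these $J^2$ symmetric differences and the $2J^2$ exceptional sets. This removes at most $204J^6Y^2\vartheta n_-=\kappa n_-/2$ indices. We claim that each remaining $j$ satisfies
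$$|\phi_j(m\tau_r)-\phi_j(m'\tau_r)|\le\frac8{\kappa J}.$$

Suppose not, and by symmetry let $\phi_j(m'\tau_r)$ be the larger phase. As $i$ runs from $0$ to $J^2$, the numbers $if_j/(J\varepsilon)$ increase from $0$ to at least $J$, in increments of at most $1/(\kappa J)$. The first one that exceeds $\phi_j(m\tau_r)+3/J$ is therefore less than $\phi_j(m'\tau_r)-3/J$. For this $i\ge1$, (16) gives $j\in A_{m,i}\setminus A_{m',i}$. Such indices were removed, which proves the claim.

Since $8/(\kappa J)\le\kappa/200$, the integer $|m-m'|\tau_r$ is resonant with $p=\lceil\kappa n_-/2\rceil$. This contradicts the choice of $r$, so no such pair $m,m'$ exists.

*Counting directions.* Let $\mathcal A$ be a maximal subfamily of $\{A_{m,i}\}$ whose pairwise symmetric differences exceed $\vartheta n_-$. Each $A_{m,i}$ is within $\vartheta n_-$ of some member of $\mathcal A$. This assigns a $J^2$-tuple of members to each $m$, and we have just shown that distinct values of $m$ receive distinct tuples. Hence $\log|\mathcal A|\ge\Gamma/J^2$.

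Take a round that ends with $A\in\mathcal A$. The next step has multiplier $H'$, equal to the next power of $Q$. By (15), the resulting iterate satisfies
$$v_A:=\frac{\sqrt d}{H'}\,\tilde w=\frac{X^\top y^{S\cup A}}{\sqrt d}+e_A,\qquad\|e_A\|\le1 .$$
These vectors have norms at most $2Y\sqrt n$ and mutual distances at least $\sqrt{\vartheta n_-/2}-2\ge c\sqrt{n_-}$. By (G2), $\mathbb E_g\max_Ag^\top v_A\ge c\sqrt{n_-\Gamma}$. Every $g\in\mathcal C_T$ has $\max_Ag^\top v_A\le0$, so (G1) gives $q_T\le e^{-c\Gamma n_-/n}$. ∎

#### Step 5: Returning to gradient descent

The next lemma covers both models. The neuron with sign $s$ is compared with the process (4) for the labels $sy$.

**Lemma 8.** *Let $0<\delta\le\gamma/R_\Gamma$. With probability at least $1-Ce^{-cn}$, at all times $t\le T$ each neuron has the same activation pattern under GD as under (4). Moreover, each neuron has norm at most $\gamma/d$ at time $T$.*

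*Proof.* Every pre-activation in (4) has the form
$$x_i^\top\tilde w^{(0)}+\frac sd\sum_lk_l\,y_l\,x_l^\top x_i,\qquad(k_l)\in\{0,\dots,\Sigma\}^n .$$
For fixed $i$ and $(k_l)$, this is a polynomial in $X$ of degree at most two. Its linear and quadratic parts are orthogonal, so its second moment is at least one. Put $\mu=(\Sigma+1)^{-4n}$. By (G5) and a union bound, all these polynomials exceed $\mu$ in absolute value, except with probability $Cn(\Sigma+1)^{-n}$.

Assume this, together with $\|E\|\le5\varepsilon$ and $\|\tilde b\|\le2\sqrt n$ for each neuron. Then $\|X\tilde w^{(t)}\|_\infty\le3Y\Sigma$.

Suppose that $\|Xw^{(u)}/\delta-X\tilde w^{(u)}\|_\infty\le\mu$ for each neuron and all $u<t$. At those times the activation patterns agree, and the predictions are at most $4Y\delta\Sigma\le1$ in absolute value. Subtracting the two recursions gives
$$\|Xw^{(t)}/\delta-X\tilde w^{(t)}\|_\infty\le2\Sigma\cdot4Y\delta\Sigma\le\mu,$$
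which closes the induction.

Finally, all residuals are at most $2Y$ in absolute value. Using $\Sigma\ge\sqrt d$, we obtain $\|w^{(T)}\|\le\delta+3Y\varepsilon\delta\Sigma\le2\delta\Sigma\le\gamma/d$. ∎

Lemmas 1(c), 7 and 8 prove part (a) of Theorem 2. By Markov's inequality, with the probability stated in part (b), the event $\mathcal E$ holds, every positive example is active at time $T$, and $\|w^{(T)}\|\le\gamma/d$.

#### Step 6: The final phase

Restart the clock and the dual variables at time $T$, so that $\|b\|\le\gamma$. By Lemma 4, all positive examples stay active and $\|a^{(t)}\|_1\le Cn$. The residual $r=y_+-\beta_+$ satisfies
$$r^{(t+1)}=(I-\gamma K_{++})r^{(t)}+E_{+-}(a^{(t+1)}-a^{(t)}),\qquad\|I-\gamma K_{++}\|\le1-\gamma/2 .$$
Summing, and using the monotonicity of $a^{(t)}$, gives
$$\sum_t\|\alpha_+^{(t+1)}-\alpha_+^{(t)}\|=\gamma\sum_t\|r^{(t)}\|\le2\|r^{(0)}\|+10\varepsilon\sup_t\|a^{(t)}\|_1\le C\sqrt n .$$
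Thus $r^{(t)}\to0$, and $\alpha^{(t)}$ converges. Each step with an active negative example adds at least $\gamma$ to $\|a^{(t)}\|_1$, so there are only finitely many such steps. The limit $w^{(\infty)}$ is therefore a global minimizer. Lemma 4(b) gives
$$\|a^{(\infty)}\|\le C(\gamma\sqrt{n_-}+\varepsilon\sqrt n).$$

Let $\Pi$ be the orthogonal projection onto the kernel of $X_+$. All global minimizers have the same component in the row space of $X_+$, and $w^\star$ is the projection of the origin onto their convex set. Hence
$$\|w^{(\infty)}-w^\star\|^2\le\|w^{(\infty)}\|^2-\|w^\star\|^2\le\|\Pi w^{(\infty)}\|^2 .$$
Finally,
$$\|\Pi w^{(\infty)}\|\le\gamma/d+\sqrt{2/d}\,\|a^{(\infty)}\|\le C\big(\gamma\sqrt{n_-/d}+n/d\big).$$
This proves part (b). ∎

## C Proof for the Two ReLU Model

**Proof of Theorem 3.** Both $y$ and $-y$ satisfy Assumption 1, and the schedule is symmetric in $n_+$ and $n_-$. Apply Lemmas 1(c) and 7 to both label vectors, and then apply Lemma 8. With probability at least $1-C/n$, we have $\|E\|\le5\varepsilon$, and at time $T$ each neuron has norm at most $\gamma/d$ and is active on every example of its own sign.

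Let $r=y-h$ and $\beta_s=Xw_s$, and use a prime for the next iterate. We show by induction that each neuron stays active on its own examples and that $\|r\|_\infty\le2Y$. Both statements hold at time $T$. By (6),
$$s(\beta'_{s,i}-\beta_{s,i})=\gamma\big(\mathbf 1\{\beta_{s,i}>0\}\,r_i+e_{s,i}\big),\qquad|e_{s,i}|\le\rho\|r\|_\infty .$$
If $sy_i>0$, then $sr_i\ge|y_i|-\beta_{s,i}$. Therefore
$$\beta'_{s,i}\ge(1-\gamma)\beta_{s,i}+\gamma(1-2\rho Y)>0 .$$

For either neuron, $\sigma(\beta'_{s,i})-\sigma(\beta_{s,i})$ equals $\beta'_{s,i}-\beta_{s,i}$ times a number in $[0,1]$. This number is $1$ for the neuron whose sign matches $y_i$. Hence, for some $\theta_i\in[1,2]$,
$$|r'_i-(1-\gamma\theta_i)r_i|\le2\gamma\rho\|r\|_\infty .$$
Since $\gamma\le1/2$ and $\rho\le1/4$, we obtain $\|r'\|_\infty\le(1-\gamma/2)\|r\|_\infty$. This closes the induction and proves the stated rate.

Each update has norm at most $\gamma\sqrt{2n/d}\,\|r\|_\infty$. The updates are summable, so the weights converge to an interpolator of norm at most $C\sqrt{n/d}$. A minimum-norm interpolator has no larger norm, and the triangle inequality gives the distance bound. ∎
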